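\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\title{\bf A Short Proof of Randomized Optimal Consensus\\ for Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the two convergence theorems of Shi and Johansson on randomized optimal consensus. In their algorithm, every agent tosses a coin at every step to decide whether to average with its neighbors or to project onto its own convex set, and the communication graph is itself random. One argument covers both directed graphs and bidirectional graphs with unbounded waiting times. Almost surely, infinitely many time intervals are preceded by a simultaneous projection and have all agents averaging at a bounded number of steps singled out by the graphs. A three-case induction over such an interval shows that the trajectory has an optimal consensus as a cluster point, and convergence follows. The tools are the non-expansiveness of projections, the variance identity and the Borel--Cantelli lemma. The compactness assumption of the original bidirectional theorem is not needed.
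\end{abstract}

\section{Introduction}

Repeated local averaging is the basic mechanism by which a network of agents reaches agreement. When the links vary with time, two kinds of connectivity conditions are used. For directed links, the union of the graphs should be connected over every interval of some fixed length. For bidirectional links, the intervals may be arbitrarily long \cite{tsi,jad,mor,lorenz}.

In distributed optimization the agreed value must also minimize a sum $\sum_{i=1}^n f_i(z)$, whose $i$th term is private to agent $i$. If the terms have convex solution sets with a common point, the task is to find such a point. Nedi\'c, Ozdaglar and Parrilo \cite{nop} solved it by alternating averaging with projection. Shi and Johansson \cite{sj} let each agent choose between the two operations at random, over a random graph process. They proved almost sure optimal consensus for stochastically uniformly strongly connected (SUSC) directed graphs, and for stochastically infinitely connected (SIC) bidirectional graphs when the optimal set is compact \cite[Theorems 4.1 and 5.1]{sj}. Their analysis takes seven lemmas and four propositions. It treats set convergence and consensus separately for each class of graphs, and the bidirectional case requires a further geometric construction with hyperplanes.

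Later work clarified the deterministic algorithms. Fullmer and Morse \cite{fm} showed that sufficiently long compositions of updates are paracontractions in a maximum norm, and applied the convergence theorem of Elsner, Koltracht and Neumann \cite{ekn}; this requires a finite set of weights. Proskurnikov and Cao \cite[Theorem 5]{pc} outlined a short proof which combines their consensus theorem for averaging inequalities with a result of Lin and Ren \cite{lr} on vanishing errors. That method is developed further in \cite{pcc}. The constrained consensus theorems of \cite{fm,pc} assume uniform connectivity, and do not cover the algorithm of \cite{sj}. There an agent may project arbitrarily many times in a row, and one end of a link may average while the other projects, so the arcs actually used are neither uniformly connected nor bidirectional. We know of no proof of the two theorems of \cite{sj} other than the original one.

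In this paper, we prove both theorems at once, without the compactness assumption. We examine the state just after all agents have projected. A cluster point $y$ of such states has each component in the corresponding agent's set, so it only remains to show that the components are equal. To do so, we replay a stretch of the algorithm from $y$ itself. An agent stays exactly where it is until a different value can reach it, and from then on it lies strictly inside a certain invariant ball. Set convergence thus needs no separate proof, no error terms accumulate, and no consensus or fixed point theorem is invoked.

Several ingredients come from earlier work. Prescribing finitely many favorable decisions and waiting until they occur is the probabilistic device of \cite{sj}. The use of strict convexity together with the maximum norm follows \cite{fm}. The closing cluster point argument is classical for products of non-expansive maps \cite{ekn,ben}. The count in Lemma \ref{lem:graph}(i) is essentially the one Lorenz \cite[Proposition 4]{lorenz} used for linear averaging. What we add is the notion of a good round and Lemma \ref{lem:drop}, whose bound does not depend on the length of a bidirectional round or on the decisions taken at its unprescribed steps.

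Section 2 collects the standard facts we need, and Section 3 describes the model. Section 4 states and proves the theorem. Section 5 concludes.

\section{Preliminaries}

This section fixes notation and lists all the facts that are used without proof.

\subsection{Directed Graphs}

A digraph $\mathcal G=(\mathcal V,\mathcal E)$ has node set $\mathcal V=\{1,\dots,n\}$, and $(j,i)\in\mathcal E$ denotes an arc from $j$ to $i$. It is {\it strongly connected} if every node can be reached from every other by a directed path. In that case every nonempty proper subset of $\mathcal V$ has an arc leaving it. It is {\it bidirectional} if $(j,i)\in\mathcal E$ implies $(i,j)\in\mathcal E$. For bidirectional graphs, connected and strongly connected mean the same.

\subsection{Convex Analysis}

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. For a nonempty closed convex set $K$, let $P_K(u)$ be the point of $K$ nearest to $u$, and let $|u|_K=|u-P_K(u)|$. The map $P_K$ fixes the points of $K$ and is non-expansive:
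\begin{equation}\label{eq:proj}
|P_K(u)-P_K(w)|\le |u-w|,\qquad u,w\in\mathbb R^d.
\end{equation}
For vectors $v_j$ and weights $a_j\ge0$ with $\sum_j a_j=1$, expanding the squares gives the variance identity
\begin{equation}\label{eq:var}
\Big|\sum_j a_jv_j\Big|^2=\sum_j a_j|v_j|^2-\sum_{j<h}a_ja_h|v_j-v_h|^2 .
\end{equation}

\subsection{Bernoulli Trials}

We need the following special case of the second Borel--Cantelli lemma.

\begin{lem}\label{lem:bc}
In an infinite sequence of independent events whose probabilities are bounded below by a positive constant, almost surely infinitely many events occur.
\end{lem}

\section{Problem Formulation}

We recall the model of \cite{sj} and record one elementary property of it.

\subsection{Multi-agent Model}

The agents $i\in\mathcal V$ have states $x_i(k)\in\mathbb R^d$, $k=0,1,\dots$, and wish to agree on a minimizer of $\sum_{i=1}^n f_i(z)$. Only agent $i$ knows the set $X_i$ of minimizers of $f_i:\mathbb R^d\to\mathbb R$.

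\subsubsection{Communication Graph}

Communication is described by a random sequence of digraphs $\mathcal G_k=(\mathcal V,\mathcal E_k)$. The neighbor set of agent $i$ at step $k$ is
$$
\mathcal N_i(k)=\{i\}\cup\{j:(j,i)\in\mathcal E_k\}.
$$
For a time interval $I$, the joint graph is $\mathcal G(I)=(\mathcal V,\bigcup_{k\in I}\mathcal E_k)$.

\begin{defn}
(i) The graph process is SUSC if there are an integer $B\ge1$ and $q\in(0,1)$ such that, for each $k\ge 0$, the graph $\mathcal G([k,k+B))$ is strongly connected with probability at least $q$.

(ii) The graph process is SIC if every $\mathcal G_k$ is bidirectional and there are deterministic times $0=k_0^*<k_1^*<\cdots$ and $q\in(0,1)$ such that, for each $\tau\ge0$, the graph $\mathcal G([k_\tau^*,k_{\tau+1}^*))$ is connected with probability at least $q$.
\end{defn}

In the SUSC case we put $k_\tau^*=\tau B$. In both cases we call the intervals $[k_\tau^*,k_{\tau+1}^*)$ {\it windows}, and say that a window is {\it connected} if its joint graph is strongly connected.

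\medskip
\noindent{\bf A1} {\it (Connectivity Independence)} The events $\{[k_\tau^*,k_{\tau+1}^*)\text{ is connected}\}$, $\tau=0,1,\dots$, are independent.

\begin{remark}
The statement of A1 in \cite{sj} leaves the sense of connectivity open. The proofs there use it for joint graphs over successive intervals, as above. It cannot be read as referring to single graphs. Indeed, let $n=3$, and let one fair coin decide whether the graphs alternate forever between the edges $\{1,2\}$ and $\{2,3\}$ or never have any arc. This process is SUSC and SIC, and the events $\{\mathcal G_k\text{ is connected}\}$ are empty, hence independent. Yet with probability $1/2$ the agents never communicate.
\end{remark}

\subsubsection{Neighboring Information}

Agent $i$ gives weight $a_{ij}(k)$ to its neighbor $j$ at step $k$. The weights and the sets satisfy the following conditions.

\medskip
\noindent{\bf A2} {\it (Arc Weights)} There is a constant $\eta\in(0,1]$ such that, for all $i$ and $k$, we have $a_{ij}(k)\ge\eta$ for $j\in\mathcal N_i(k)$, and $\sum_{j\in\mathcal N_i(k)}a_{ij}(k)=1$.

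\noindent{\bf A3} {\it (Convex Solution Set)} Each $X_i$ is closed and convex.

\noindent{\bf A4} {\it (Nonempty Intersection)} $X_0=\bigcap_{i=1}^nX_i\neq\emptyset$.
\medskip

We assume A1--A4 throughout. By A4, the minimizers of $\sum_i f_i$ are exactly the points of $X_0$. Nothing is assumed about how the weights are generated.

\subsubsection{Randomized Algorithm}

Given $0<p<1$, the agents update by
\begin{equation}\label{eq:alg}
x_i(k+1)=
\begin{cases}
\sum_{j\in\mathcal N_i(k)}a_{ij}(k)x_j(k) & \text{with probability $p$ \ ($i$ {\it averages}),}\\[2pt]
P_{X_i}(x_i(k)) & \text{with probability $1-p$ \ ($i$ {\it projects}).}
\end{cases}
\end{equation}
The decisions are independent across agents and steps, and independent of the graph process.

\begin{defn}
Algorithm (\ref{eq:alg}) achieves a global optimal consensus almost surely (a.s.) if, from every initial state, with probability one $|x_i(k)|_{X_0}\to0$ and $|x_i(k)-x_j(k)|\to0$ for all $i,j\in\mathcal V$.
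\end{defn}

\subsection{Basic Properties}

Fix a run of the algorithm, and write $x(k)=(x_1(k),\dots,x_n(k))$. Freezing the graph, the weights and the decisions of step $k$ turns (\ref{eq:alg}) into a map $T_k$ of $(\mathbb R^d)^n$ into itself, with $x(k+1)=T_kx(k)$. We equip this space with the norm $\|v\|=\max_i|v_i|$.

\begin{lem}\label{lem:ne}
For all $v,w\in(\mathbb R^d)^n$ we have $\|T_kv-T_kw\|\le\|v-w\|$. In particular, $T_k$ does not increase the distance to $(z,\dots,z)$ for any $z\in X_0$.
\end{lem}
{\it Proof.} If $i$ averages, the $i$th component of $T_kv-T_kw$ is a convex combination of the vectors $v_j-w_j$. If $i$ projects, its norm is at most $|v_i-w_i|$ by (\ref{eq:proj}). The last claim holds because $T_k$ fixes $(z,\dots,z)$. \hfill$\square$

\section{Directed and Bidirectional Graphs}

The following theorem contains Theorems 4.1 and 5.1 of \cite{sj}. Unlike the latter, it does not assume that $X_0$ is compact.

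\begin{thm}\label{thm:main}
Suppose that the graph process is SUSC or SIC. Then, with probability one, for every initial state there is a point $z\in X_0$ such that $x_i(k)\to z$ for all $i\in\mathcal V$. In particular, Algorithm (\ref{eq:alg}) achieves a global optimal consensus a.s.
\end{thm}

The first subsection shows that a certain pattern of graphs and decisions almost surely recurs forever. The second shows, with no probability involved, that this forces convergence.

\subsection{Good Rounds}

For $m=0,1,\dots$, put $s_m=k^*_{mn+1}$ and $t_m=k^*_{mn+n}$, and call $[s_m,t_m)$ a {\it round}. A round consists of $n-1$ windows. One window separates consecutive rounds, so the intervals $[s_m-1,t_m)$ are pairwise disjoint.

Within a round $[s,t)$, define
$$
R_i(s)=\{i\},\qquad R_i(k+1)=\bigcup_{j\in\mathcal N_i(k)}R_j(k),\quad s\le k<t.
$$
Thus $R_i(k)$ is the set of agents whose information could have reached $i$ since the round began. It depends on the graphs alone, and $i\in R_i(k)\subseteq R_i(k+1)$. We call step $k\in[s,t)$ {\it critical} if $R_j(k)\ne R_i(k)$ for some arc $(j,i)\in\mathcal E_k$. Let $L=(n-1)B$ in the SUSC case and $L=n(n-1)$ in the SIC case.

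\begin{lem}\label{lem:graph}
(i) Every round has at most $L$ critical steps.

(ii) If all windows of the round $[s,t)$ are connected, then $R_i(t)=\mathcal V$ for all $i$.
\end{lem}
{\it Proof.} (i) In the SUSC case a round has only $L$ steps. In the SIC case, a critical step has two mutual neighbors $i,j$ with $R_i(k)\neq R_j(k)$. After the step both sets contain $R_i(k)\cup R_j(k)$, so at least one has grown. The total size of the $n$ sets starts at $n$ and never exceeds $n^2$.

(ii) Fix $j$. The set $\{i:j\in R_i(k)\}$ contains $j$ and never shrinks. If it differs from $\mathcal V$ at the start of a connected window, some arc of that window leaves it, so it gains a node during the window. After $n-1$ connected windows it equals $\mathcal V$. \hfill$\square$

\begin{defn}
A round $[s,t)$ is good if

(a) all its windows are connected;

(b) all agents project at step $s-1$;

(c) all agents average at each of its critical steps.
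\end{defn}

\begin{prop}\label{prop:good}
Almost surely, infinitely many rounds are good.
\end{prop}
{\it Proof.} By A1, different rounds satisfy (a) independently, each with probability at least $q^{n-1}$. By Lemma \ref{lem:bc}, almost every graph sequence has infinitely many such rounds. Condition on such a sequence. This fixes the critical steps and leaves the law of the decisions unchanged. For round $m$, conditions (b) and (c) prescribe the decisions at no more than $L+1$ steps, all in $[s_m-1,t_m)$. Hence they hold independently for different rounds, each time with probability at least $(1-p)^np^{nL}$. Now apply Lemma \ref{lem:bc} to the rounds satisfying (a). \hfill$\square$

\subsection{Convergence Analysis}

By translating all sets and states, we may assume that $0\in X_0$. The next lemma says that a good round strictly reduces the norm of any state in which the agents lie in their own sets but disagree.

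\begin{lem}\label{lem:drop}
Let $y=(y_1,\dots,y_n)$, where $y_i\in X_i$ and the $y_i$ are not all equal. Let $\delta$ be the smallest nonzero distance $|y_i-y_j|$. Then for every good round $[s,t)$,
$$
\|T_{t-1}\cdots T_s\,y\|^2\le\|y\|^2-\eta^{L+1}\delta^2 .
$$
\end{lem}
{\it Proof.} Put $v(s)=y$, $v(k+1)=T_kv(k)$ and $r=\|y\|$. By Lemma \ref{lem:ne}, $|v_i(k)|\le r$ for all $i$ and $k$. Call agent $i$ {\it pure} at time $k$ if the points $y_j$, $j\in R_i(k)$, are all equal, and {\it mixed} otherwise. Let $c(k)$ be the number of critical steps in $[s,k)$. We claim that for $s\le k\le t$,
\begin{equation}\label{eq:claim}
\begin{cases}
v_i(k)=y_i & \text{if $i$ is pure at time $k$,}\\[2pt]
|v_i(k)|^2\le r^2-\eta^{c(k)+1}\delta^2 & \text{if $i$ is mixed at time $k$.}
\end{cases}
\end{equation}
This suffices, because by Lemma \ref{lem:graph} all agents are mixed at time $t$, and $c(t)\le L$.

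At time $s$ all agents are pure and (\ref{eq:claim}) holds. Assume it holds at time $k<t$, and consider an agent $i$. Recall that $i$ is one of its own neighbors.

\begin{itemize}
\item {\it Agent $i$ is pure at time $k+1$.} Each neighbor $j$ satisfies $j\in R_j(k)\subseteq R_i(k+1)$. So it is pure at time $k$, and $v_j(k)=y_j=y_i$. Averaging therefore gives $v_i(k+1)=y_i$. So does projecting, since $y_i\in X_i$.

\item {\it Agent $i$ is mixed at time $k+1$, and step $k$ is not critical.} Each neighbor $j$ satisfies $R_j(k)=R_i(k)=R_i(k+1)$. So it is mixed at time $k$, and $v_j(k)$ lies in the ball about $0$ given by (\ref{eq:claim}). This ball is convex, and $P_{X_i}$ maps it into itself by (\ref{eq:proj}), since $P_{X_i}(0)=0$. Hence it contains $v_i(k+1)$ under either decision, and $c(k+1)=c(k)$.

\item {\it Agent $i$ is mixed at time $k+1$, and step $k$ is critical.} By (c), agent $i$ averages, so $|v_i(k+1)|^2$ is given by (\ref{eq:var}) with $a_j=a_{ij}(k)$ and $v_j=v_j(k)$, $j\in\mathcal N_i(k)$. If some neighbor is mixed at time $k$, the first sum on the right of (\ref{eq:var}) is at most $r^2-\eta\cdot\eta^{c(k)+1}\delta^2$. Otherwise all neighbors are pure and $v_j(k)=y_j$. Two of these points differ, since $i$ is mixed at time $k+1$, so the second sum is at least $\eta^2\delta^2$, while the first is at most $r^2$. In both cases $|v_i(k+1)|^2\le r^2-\eta^{c(k)+2}\delta^2$, and $c(k+1)=c(k)+1$.
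\end{itemize}
Thus (\ref{eq:claim}) holds at time $k+1$. \hfill$\square$

\begin{prop}\label{prop:conv}
In every run with infinitely many good rounds, all agents converge to a common point of $X_0$.
\end{prop}
{\it Proof.} By Lemma \ref{lem:ne}, $\|x(k)\|$ is non-increasing; let $r$ be its limit. Since $x(k)$ is bounded, there is an infinite sequence of good rounds $[s_m,t_m)$ along which $x(s_m)$ converges to some $y$, and $\|y\|=r$. By (b) we have $x_i(s_m)\in X_i$, so $y_i\in X_i$ because $X_i$ is closed.

If the $y_i$ were not all equal, Lemmas \ref{lem:ne} and \ref{lem:drop} would give, along this sequence,
$$
r\le\|x(t_m)\|\le\|x(s_m)-y\|+\|T_{t_m-1}\cdots T_{s_m}y\|\le\|x(s_m)-y\|+\sqrt{r^2-\eta^{L+1}\delta^2},
$$
where $\delta>0$ depends only on $y$. This is impossible for large $m$. Hence $y=(z,\dots,z)$ with $z\in\bigcap_iX_i=X_0$. By Lemma \ref{lem:ne} again, $\|x(k)-y\|$ is non-increasing. It tends to zero along a subsequence, so it tends to zero. \hfill$\square$

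\medskip
Propositions \ref{prop:good} and \ref{prop:conv} together prove Theorem \ref{thm:main}.

\begin{remark}
Whether a round is good depends only on the graphs and the decisions. A single event of probability one therefore serves for all initial states, all sets satisfying A3--A4, and all weights satisfying A2. The weights may even depend on the states or on future decisions.
\end{remark}

\begin{remark}
For bidirectional graphs, A1 and SIC can be replaced by the weaker condition that almost surely $\mathcal G([k,\infty))$ is connected for every $k$. Condition on such a graph sequence and cut the time axis into connected windows. The resulting deterministic process is SIC and satisfies A1, so Theorem \ref{thm:main} applies to it.
\end{remark}

\section{Conclusions}

We have derived both optimal consensus theorems of Shi and Johansson from one induction and one cluster point argument. The directed and bidirectional cases differ only in the bound on the number of critical steps, and neither needs a compact optimal set. Like the original proof, the argument gives no convergence rate, since the gap $\delta$ belongs to a cluster point obtained by compactness.

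\end{document}
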